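# A short proof of global passive system approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Knockaert's passive approximation theorem. Let $H(s)$ be a proper, real-rational, Hurwitz stable transfer function with minimum dissipation $-\nu<0$. For every $n\ge1$ the theorem provides a passive $G(s)$ such that, at all frequencies, $G+G^H$ lies within $\nu/n$ in spectral norm of the positive semidefinite matrix nearest to $H+H^H$. The underlying estimate for the ramp function, originally obtained by a case distinction and two differentiations, is reduced to a comparison of the terms of a finite geometric sum. The Frobenius and spectral nearness problems are settled together by one inequality. The proof of the theorem uses only the spectral theorem and partial fractions.

**Keywords:** Passivity, matrix nearness, rational approximation

## 1. INTRODUCTION

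A model of a passive device should itself be passive if it is to be realized as an electrical network [1]. Computed models often fail this requirement and must be corrected afterwards. This can be done by perturbing a Hamiltonian matrix [2], or by optimizing over the system matrices [3–5]. Knockaert [6] proposed an explicit alternative: apply a rational upper approximation of the ramp function $\max(x,0)$ to $H(s)+H(-s)^T$, and keep the stable part. For a Hurwitz stable $H$ this yields a passive model, with an error bound on its Hermitian part that holds at every frequency. The result is spread over Theorems 3.1, 4.1 and 4.2, Corollary 4.1 and Proposition 4.1 of [6]. We are not aware of a later proof.

In this paper we prove all of these statements, with the same constants. The construction and the statements are Knockaert's. The simplification lies in the two longest arguments of [6]:

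- The ramp estimate is proved there by treating the two signs of $x$ separately and establishing monotonicity, which takes the derivative of a quotient and then the derivative of a factor of its numerator. We write the error as a single fraction, from which both bounds can be read off.
- The nearness theorem is proved there by an entrywise minimization for the Frobenius norm, and by quoting a distance formula [7, 8] for the spectral norm. We obtain both cases from one inequality and quote nothing.

The remaining steps, diagonalization and additive decomposition, are those of [6] in condensed form. The main theorem is Theorem 4.2, and its proof is complete by the end of Section 4. Sections 5 and 6 contain complements.

## 2. PASSIVITY AND DISSIPATION

Notation: $X^T$ is the transpose of $X$, $X^H$ is its conjugate transpose, and $I$ is the $p\times p$ identity. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral or Euclidean norm, and $X\ge Y$ when $X-Y$ is positive semidefinite. If $A=\sum_j\lambda_ju_ju_j^H$ is Hermitian, with orthonormal eigenvectors $u_j$, then
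$$
f(A)=\sum_j f(\lambda_j)\,u_ju_j^H,\qquad A_+=\sum_j\max(\lambda_j,0)\,u_ju_j^H .
$$

Transfer functions are $p\times p$ and real-rational, i.e., rational with real coefficients. We put $F^\sim(s)=F(-s)^T$, so that $F^\sim(i\omega)=F(i\omega)^H$. Frequencies $\omega$ range over $\mathbb R\cup\{\infty\}$, and the imaginary axis is understood to include $\infty$. A transfer function is *Hurwitz stable* if it is proper and all its poles lie in $\Re e\,s<0$. Such an $F$ is *passive* if $F(i\omega)+F(i\omega)^H\ge0$ for all $\omega$.

Throughout, $H$ is Hurwitz stable, and
$$
D=H(\infty),\qquad Z=H+H^\sim,\qquad R(\omega)=Z(i\omega).
$$
The minimum and maximum dissipation are
$$
\delta_-=\min_\omega\lambda_{\min}[R(\omega)],\qquad \delta_+=\max_\omega\lambda_{\max}[R(\omega)] .
$$
Both exist by compactness. We suppose that $H$ is not passive, i.e., $\nu=-\delta_->0$. The further assumption $\delta_+>0$ of [6] is not needed for the main theorem.

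## 3. MATRIX NEARNESS

**Theorem 3.1.** *If $A$ is Hermitian and $Y\ge0$, then $\|A_+-A\|\le\|Y-A\|$ in both the Frobenius and the spectral norm.*

*Proof.* For each eigenvector $u_j$ we have
$$
\|(Y-A)u_j\|_2\ \ge\ u_j^H(Y-A)u_j\ \ge\ -\lambda_j .
$$
Hence $\|(Y-A)u_j\|_2\ge\max(-\lambda_j,0)$, and the numbers on the right are the eigenvalues of $A_+-A$. Summing their squares gives the Frobenius case. Taking their maximum gives the spectral case. $\square$

**Remark 3.1.** The theorem is classical [7, 8] and holds in every unitarily invariant norm [9]. Testing on eigenvectors is also a standard device. For us, the theorem identifies $R_+(\omega)=[R(\omega)]_+$ as the matrix to be approximated.

## 4. RATIONAL APPROXIMATIONS

**Theorem 4.1.** *For an integer $n\ge1$ let $\zeta_n(x)=x(1+x)^n/((1+x)^n-1)$, with the removable singularity at $0$ filled in. Then*
$$
0\le\zeta_n(x)-\max(x,0)\le\frac1n\qquad\text{for all }x\ge-1 .
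$$

*Proof.* Put $t=1+x\ge0$ and $S=1+t+\dots+t^{n-1}$. Since $t^n-1=xS$, we have
$$
\zeta_n(x)=\frac{t^n}{S},\qquad \zeta_n(x)-x=\frac1S . \tag{1}
$$
Subtracting $\max(x,0)$ from $\zeta_n(x)$ leaves the smaller of these two numbers:
$$
\zeta_n(x)-\max(x,0)=\frac{\min(t^n,1)}{1+t+\dots+t^{n-1}} . \tag{2}
$$
The numerator is nonnegative, and each of the $n$ terms of the denominator is at least as large as the numerator. $\square$

The second identity in (1) appears, with $S$ in closed form, in the treatment of $x\ge0$ in [6]. It is the symmetric expression (2) that removes the need for cases and derivatives.

To pass from a Hermitian part to a transfer function we use the familiar additive decomposition [6, 10].

**Proposition 4.1.** *Let $V=V^\sim$ be real-rational with no pole on the imaginary axis, and let $E$ be a real skew-symmetric matrix. There is exactly one Hurwitz stable $G$ such that $G+G^\sim=V$ and the skew-symmetric part of $G(\infty)$ is $E$.*

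*Proof.* Let $X$ be the sum of the principal parts of $V$ at its poles in $\Re e\,s<0$. It is real-rational, because nonreal terms occur in conjugate pairs. The function $W=V-X-X^\sim$ has no pole in $\Re e\,s\le0$ or at $\infty$. Since $W=W^\sim$, it has no pole at all, and is therefore a constant real symmetric matrix. Take $G=X+\frac12W+E$.

The difference $\Delta$ of two solutions is Hurwitz stable and satisfies $\Delta=-\Delta^\sim$. It is therefore constant and skew-symmetric, and the condition at $\infty$ forces $\Delta=0$. $\square$

**Theorem 4.2 (main theorem).** *Let $H$ be Hurwitz stable with $\nu=-\delta_->0$, and let $f$ be a scalar real-rational function with*
$$
0\le f(x)-\max(x,0)\le\alpha\qquad\text{for all }x\in[\delta_-,\delta_+]. \tag{3}
$$
*Then there is exactly one Hurwitz stable $G$ such that $G+G^\sim=f(Z)$ and $G(\infty)-D$ is symmetric. This $G$ is passive, and for all $\omega$ the matrix $G(i\omega)+G(i\omega)^H=f(R(\omega))$ satisfies*
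$$
f(R(\omega))\ge R_+(\omega)\ge0,\qquad \|f(R(\omega))-R_+(\omega)\|_2\le\alpha . \tag{4}
$$
*For every integer $n\ge1$, the function $\phi_n(x)=\nu\zeta_n(x/\nu)$ satisfies (3) with $\alpha=\nu/n$.*

*Proof.* The eigenvalues $\lambda_j$ of $R(\omega)$ lie in $[\delta_-,\delta_+]$. The Hermitian matrix $f(R(\omega))-R_+(\omega)$ has eigenvalues $f(\lambda_j)-\max(\lambda_j,0)\in[0,\alpha]$, which gives (4).

Write $f=q/r$ with coprime real polynomials. By (3), $r$ has no zero in $[\delta_-,\delta_+]$, so $r(Z)$ is invertible on the imaginary axis. Thus $V=f(Z)=q(Z)r(Z)^{-1}$ has no pole there. Moreover $V^\sim=V$, because $Z^\sim=Z$ and the two factors commute. Proposition 4.1 with $E=\frac12(D-D^T)$ yields $G$, and (4) shows that it is passive.

The last assertion is Theorem 4.1 at the point $x/\nu\ge-1$, multiplied by $\nu$. $\square$

**Remark 4.1.** As in the theorems of [6], nearness refers to the Hermitian part on the imaginary axis. We do not assert that $G$ minimizes $\|G-H\|_\infty$.

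## 5. THE ALGORITHMS

Algorithms 1 and 2 of [6] compute the approximant $G_n$ that belongs to $f=\phi_n$. Identity (1) also explains its structure. With
$$
T=I+Z/\nu,\qquad S_n=I+T+\dots+T^{n-1},
$$
we have $T\ge0$ and $S_n\ge I$ on the imaginary axis, and
$$
\phi_n(Z)=\nu\,T^nS_n^{-1}=Z+\nu S_n^{-1}. \tag{5}
$$

Below, $\deg$ denotes the McMillan degree, i.e., the order of a minimal realization. We use three standard facts about proper transfer functions [11]. The degree is subadditive under sums and products. It is additive for sums whose two terms have no common pole. It is preserved by $F\mapsto F^\sim$, and by inversion when $F(\infty)$ is invertible.

**Proposition 5.1.** *The correction $K_n=G_n-H$ is passive, and $\deg G_n\le n\deg H$. Moreover, $G_n$ minimizes*
$$
\max_\omega\|G(i\omega)+G(i\omega)^H-R(\omega)\|_2
$$
*over all Hurwitz stable passive $G$, and the minimum is $\nu$.*

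*Proof.* By (5), $K_n+K_n^\sim=\nu S_n^{-1}$, which lies between $0$ and $\nu I$ on the imaginary axis. Hence $K_n$ is passive, and the displayed maximum is at most $\nu$ for $G=G_n$. At a frequency where $\lambda_{\min}[R(\omega)]=-\nu$, Theorem 3.1 shows that no passive $G$ does better.

Let $N=\deg H$. From $\deg T\le2N$, $S_1=I$ and $S_{k+1}=I+TS_k$ we get $\deg S_n\le2N(n-1)$. Since $K_n$ and $K_n^\sim$ have no common pole, $2\deg K_n=\deg S_n^{-1}=\deg S_n$. Thus $\deg G_n\le N+N(n-1)$. $\square$

The degree bound agrees with the pole estimate in [6, Section 5]. The minimum $\nu$ is already attained by the constant shift $G_1=H+\frac\nu2I$. What improves with $n$ is the frequency-wise bound (4).

**Remark 5.1.** By (5), $2\phi_n(Z)-Z=\nu(I+T^n)S_n^{-1}$, which is positive definite on the imaginary axis. As $S_{2n}=(I+T^n)S_n$, we obtain
$$
\phi_{2n}(Z)=\phi_n(Z)\,[2\phi_n(Z)-Z]^{-1}\phi_n(Z),
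$$
which is the recurrence of Algorithm 1 in [6].

### 5.1. Example

For $H(s)=\dfrac{s-1}{2(s+1)}$ we have $R(\omega)=\dfrac{\omega^2-1}{\omega^2+1}$ and $\nu=1$. Taking $n=2$ gives $S_2^{-1}=(1-s^2)/(1-3s^2)$, and therefore
$$
G_2(s)=H(s)+\frac16+\frac1{3(1+\sqrt3\,s)},\qquad
2\,\Re e\,G_2(i\omega)=\frac{4\omega^4}{(1+\omega^2)(1+3\omega^2)} .
$$
At $\omega=1$ the last expression equals $\frac12$, while $R_+(1)=0$. The error bound $\nu/n$ is thus attained, and so is the degree bound.

## 6. GENERAL INTERVALS

The minimax algorithm of [6] starts from an approximation on $[-1,1]$ and transfers it to $[\delta_-,\delta_+]$ when $\delta_+>0$. For completeness we include this step, which is Theorem 6.1 of [6], with essentially its original argument.

**Theorem 6.1.** *Let $a,b>0$ and $\ell(x)=((b-a)x+2ab)/(a+b)$. If $f$ is real-rational and $0\le f(x)-\max(x,0)\le\alpha$ on $[-1,1]$, then $f_{a,b}(x)=\ell(x)f(x/\ell(x))$ satisfies*
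$$
0\le f_{a,b}(x)-\max(x,0)\le\alpha\max(a,b)\qquad\text{for }-a\le x\le b .
$$

*Proof.* The line $\ell$ is the chord of the convex function $|x|$ over $[-a,b]$. On that interval we therefore have $0<\ell(x)\le\max(a,b)$ and $|x/\ell(x)|\le1$. Evaluate the hypothesis at $x/\ell(x)$ and multiply by $\ell(x)$. $\square$

With $a=\nu$ and $b=\delta_+>0$, Theorem 4.2 applies to $f_{a,b}$, and so covers the minimax approximants as well.

## 7. CONCLUSION

We have reproved Knockaert's approximation theorem for Hurwitz stable non-passive transfer functions, with its original constants. The quantitative part is the single identity (2), and the nearness part is a single inequality on eigenvectors. The same geometric sum shows that the approximant built from $\zeta_n$ is the given system plus a passive correction, and that its degree is at most $n$ times the original one.
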